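# The Two-Thirds Law: Sharp Depth Dependence for Lipschitz Control by Learning Rate Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sung, Khalil, Forman, Samu and Kratsios bound the Lipschitz constant of a multilayer perceptron (MLP) trained by gradient descent (GD) with a decaying learning rate (LR). If the schedule lets each layer travel a distance $\rho$, their bound grows like $(2+\rho)^M$ in the depth $M$. We show that for wide Gaussian-initialized networks with $\tanh$-like activations and small biases, the worst-case growth is $\exp(\Theta(\rho^{2/3}M))$, up to polynomial factors. The upper bound holds for all inputs, datasets and epochs at once. The lower bound is attained by two admissible GD steps. In particular, the largest LR budget that guarantees polynomial growth in depth has order $(\log M/M)^{3/2}$. For arbitrary monotone activations and arbitrary biases, we lower the base to $\sqrt2+\rho$ and show that exponential growth cannot be avoided.

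## 1 Introduction

The Lipschitz constant of a neural network controls its robustness and is closely tied to its generalization [2]. Sung et al. [1] showed that it can be controlled through the LR alone. Their conditions keep each weight matrix within a distance $\rho$ of its initialization, and we call $\rho$ the *LR budget*. Their main theorem then multiplies the spectral norms of the layers.

A square Gaussian layer has norm close to $2$. So for input dimension $d$, width $p$ and a $1$-Lipschitz activation, their bound is at best of order $\sqrt{p/d}\,(2+\rho)^M$. No LR decay removes the factor $2^M$. We therefore ask:

$$\textit{How large an LR budget is compatible with a target Lipschitz constant at depth } M\,? \tag{Q}$$

**Informal Theorem 1.1.** *Consider a wide $\tanh$ network with Gaussian initial weights and zero initial biases, and let $M^{-3/2}\le\rho\le1$. With high probability, the worst-case Lipschitz constant of GD with LR budget $\rho$ is*
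$$\sqrt{p/d}\;\exp\big(\Theta(\rho^{2/3}M)\big),$$
*up to a factor polynomial in $1/\rho$.*

Thus the base of the exponential tends to $1$ with the budget, but more slowly than the natural guess $1+\rho$.

**Our Contribution.** Theorem 3.4 proves the upper bound, and Theorem 3.6 shows that GD itself attains the exponent $2/3$ under the LR conditions of [1]. Together they answer (Q) up to a constant factor (Corollary 3.7). They also improve the depth dependence of the generalization bound of [1] (Corollary 3.8).

Our assumptions are narrower than those of [1], which allows sub-Gaussian weights, unequal widths, general activations and arbitrary biases. Some restriction is necessary: with unrestricted biases, exponential growth can occur before any training (Theorem 3.9).

### 1.1 Related Work

**Lipschitz Constants at Initialization.** Random ReLU networks are treated by Geuchen et al. [3] and Dirksen et al. [4], the latter with matching bounds for wide zero-bias networks. Dick, Feischl and Zehetgruber [5] obtain a depth-independent bound on the unit cube for random $\tanh$ networks of width at least of order $M^3d^2$, up to logarithms. At initialization their bound is smaller than ours. These results use the independence of the layers, which training destroys.

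**Lipschitz Constants during Training.** The closest work is [1]. Nguwi and Privault [6] give norm-based bounds for two-layer networks trained by stochastic gradients. Allen-Zhu, Li and Song [7] prove bounds polynomial in depth for perturbed ReLU networks at finitely many inputs, within radius about $M^{-9/2}$. The radius $M^{-3/2}$ appears there as a sufficient condition for perturbed matrix products, provided that few activation patterns change. We know of no earlier sharp rate for the global Lipschitz constant.

**Techniques.** The exponent $2/3$ corresponds to the $-3/2$ power in the resolvent estimate of Haagerup, Kemp and Speicher [8] for the circular operator, although our proofs do not use it. We apply Gordon's inequality [9] one layer at a time, using the symmetrization of [10]. The splitting in our chaining argument is in the spirit of Mendelson [11]. Theorem 3.9(a) starts from the slope inequality behind LipSDP [12].

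### 1.2 Paper Outline

Section 2 fixes notation and the training dynamics. Section 3 states the results, and Section 4 lists open problems. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$ on its whole domain. Scalar functions and products act on vectors coordinatewise. Constants $c,C>0$ depend only on the activation and may change from line to line.

### 2.2 Background

**Multilayer Perceptrons.** Given sizes $d_0,\dots,d_M$ and parameters $\theta=(W^{[m]},b^{[m]})_{m=1}^M$, set $z^{[0]}=x$ and
$$h^{[m]}=W^{[m]}z^{[m-1]}+b^{[m]},\qquad z^{[m]}=\sigma(h^{[m]}),\qquad f_\theta(x)=h^{[M]}.$$
The layers $2\le m\le M-1$ are called *inner*.

**Definition 2.1 (Sigmoidal Activation).** An activation is *sigmoidal* if $\sigma=\lambda\varphi$, where $0<\lambda\le1$ and $\varphi$ is odd, bounded and $C^2$, with
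$$\varphi'(0)=1,\qquad 0\le\varphi'(x)\le1-c\min\{x^2,1\},\qquad|\varphi''(x)|\le C|x|.$$

Then $\operatorname{Lip}(\sigma)=\lambda$. Examples are $\tanh$, $\arctan$, $x/\sqrt{1+x^2}$ and the centered logistic function.

### 2.3 Training Objectives and Dynamics

Given data $(x_n,y_n)_{n=1}^N$, GD updates each block $\vartheta\in\{W^{[m]},b^{[m]}\}$ with its own LR $\alpha_t^\vartheta\ge0$, which may be chosen adaptively:
$$\vartheta_t=\vartheta_{t-1}-\alpha_t^\vartheta\,\nabla_\vartheta\mathcal R_{\mathcal S}(\theta_{t-1}),\qquad \mathcal R_{\mathcal S}(\theta)=\frac1N\sum_{n=1}^N\big(f_\theta(x_n)-y_n\big)^2 .$$

## 3 Main Results

**Setting 3.1.** The depth is $M\ge3$, the input size is $d_0=d$, the hidden widths all equal $p\ge d$, and $d_M=1$.

**Assumption 3.2 (Gaussian Initialization).** The initial weights are independent, and the entries of $W_0^{[m]}$ have law $\mathcal N(0,1/d_{m-1})$.

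This is the scaling used in the proof of the main theorem of [1]. We also use the LR conditions of that paper.

**GD LR Decay Conditions 3.3.** For a summable sequence $g_t\ge0$ and constants $C_\vartheta>0$,
$$\alpha_t^\vartheta\sum_{n=1}^N\big\|(f_{\theta_{t-1}}(x_n)-y_n)\,\nabla_\vartheta f_{\theta_{t-1}}(x_n)\big\|\le C_\vartheta\,g_t .$$

The *budget of the block* $\vartheta$ is $\rho_\vartheta=\frac{2C_\vartheta}{N}\sum_{t\ge1}g_t$. The schedule has *budget $\rho$* if $\rho_{W^{[m]}}\le\rho$ for all $m$. By the triangle inequality,
$$\sup_t\|\vartheta_t-\vartheta_0\|\le\rho_\vartheta. \tag{1}$$
In [1], $g_t=G'(t)$ for a rate function $G$, and the budget appears as $\frac{2C_\vartheta}N(G(t)+G'(1))$.

### 3.1 Sharp Lipschitz Control via Learning Rate Decay

**Theorem 3.4 (Two-Thirds Law).** *In Setting 3.1, under Assumption 3.2, let $\sigma$ be sigmoidal and $0<\rho\le1$. With probability at least $1-CMe^{-cp\rho^{8/3}}$, every $\theta$ with*
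$$\|W^{[m]}-W_0^{[m]}\|\le\rho\quad(1\le m\le M),\qquad\|b^{[m]}\|\le\rho^{4/3}\sqrt p\quad(2\le m\le M-1)$$
*satisfies*
$$\operatorname{Lip}(f_\theta)\le\Lambda_\rho:=C\lambda^{M-1}\sqrt{\frac pd}\;\min\{M,\rho^{-2/3}\}^{C}\exp\big(C\rho^{2/3}M\big).$$
*In particular, $\sup_t\operatorname{Lip}(f_{\theta_t})\le\Lambda_\rho$ for every dataset and every schedule with budget $\rho$ such that $\|b_0^{[m]}\|+\rho_{b^{[m]}}\le\rho^{4/3}\sqrt p$ in the inner layers.*

Whenever the probability bound is nontrivial, the bias condition covers initial biases of norm at most $1$ with budgets at most $1$. The theorem also applies to stochastic and momentum methods that stay in the same ball.

**Example 3.5 (Exponential LR Decay).** Take $\sigma=\tanh$, zero initial biases, $C_\vartheta=1$ and $g_t=2^{-t}$. Suppose $N\ge2M^{3/2}$ and $p\ge M^5$. Theorem 3.4 with $\rho=M^{-3/2}$ gives $\sup_t\operatorname{Lip}(f_{\theta_t})\le CM^C\sqrt{p/d}$ with probability at least $1-CMe^{-cM}$. The bound of [1] is at least of order $2^M\sqrt{p/d}$.

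**Theorem 3.6 (GD Attains the Exponent).** *In Setting 3.1, under Assumption 3.2, let $\sigma$ be sigmoidal, let the initial biases vanish, and let $0<\rho\le1$. For every $N$ there are a deterministic dataset and LRs satisfying Conditions 3.3, with $g_t=2^{-t}$, budget $\rho$ and any prescribed positive bias budgets, such that*
$$\operatorname{Lip}(f_{\theta_2})\ge c\,\lambda^{M-1}\sqrt{\frac pd}\;\rho^{4/3}\exp\big(c\rho^{2/3}M\big)$$
*with probability at least $1-CMe^{-cp\rho^2}$.*

**Corollary 3.7 (Budget for a Target Lipschitz Constant).** *In the setting of Theorem 3.6, let $\lambda=1$ and $p\ge M^5$, and let the bias budgets be at most $1$. There are constants $c_0,C_0>0$ with the following property. For a target $L=L_0\sqrt{p/d}$ with $M^{C_0}\le L_0\le e^{M/C_0}$, each statement below holds with probability at least $1-CMe^{-cM}$.*

1. *Every schedule with budget $c_0(\log L_0/M)^{3/2}$ keeps the network $L$-Lipschitz, for all data and all epochs.*
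2. *For some dataset, some schedule with budget $C_0(\log L_0/M)^{3/2}$ does not.*

### 3.2 Generalization Bounds with Polynomial Depth Dependence

Let $\mathcal R$ and $\hat{\mathcal R}_{\mathcal S}$ be the true and empirical risks of a loss that is $1$-Lipschitz in the residual, such as the Huber loss.

**Corollary 3.8.** *Run GD as in Theorem 3.4, with $d\ge2$, on i.i.d. data whose support has diameter $\Delta$. With probability at least $1-\delta-CMe^{-cp\rho^{8/3}}$,*
$$\sup_t\big|\mathcal R(\theta_t)-\hat{\mathcal R}_{\mathcal S}(\theta_t)\big|\le(1+\Lambda_\rho)\,\Delta\Big(C_dN^{-1/(d+1)}+\sqrt{\log(1/\delta)/(2N)}\Big),$$
*where $C_d$ depends only on $d$.*

### 3.3 General Activations and Unrestricted Biases

**Theorem 3.9.** *Work in Setting 3.1, under Assumption 3.2.*

*(a) Let $\sigma$ be nondecreasing and Lipschitz, and let $\rho\ge0$ and $\eta>0$. With probability at least $1-e^{-\eta^2}-2e^{-p/2}$, for all biases and all schedules with budget $\rho$,*
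$$\sup_t\operatorname{Lip}(f_{\theta_t})\le2(3+\rho)^2\operatorname{Lip}(\sigma)^{M-1}\sqrt{\frac pd}\,\Big(\sqrt2+\rho+\eta\sqrt{\tfrac{2}{p(M-2)}}\Big)^{M-2}.$$

*(b) Let $\sigma$ be sigmoidal. With probability at least $1-CMe^{-cp}$, there are initial biases, depending on the weights, for which $\operatorname{Lip}(f_{\theta_0})\ge c\lambda^{M-1}\sqrt{p/d}\;e^{cM}$.*

## 4 Conclusion and Future Work

For wide sigmoidal networks with small biases, an LR budget $\rho$ costs $\Theta(\rho^{2/3})$ per layer in the logarithm of the worst-case Lipschitz constant. We have not determined the constant in this rate or the best polynomial prefactor. Extending the law to sub-Gaussian weights, and finding its analogue for ReLU networks, remain open.

## A Proofs

To prove Theorem 3.4 we follow the set of all activations and tangent vectors that can reach a given layer. This set is independent of the next initial weight matrix, even though the trained weights are not. For each vector in it we track two numbers: its norm, and its correlation with an independent Gaussian vector.

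### A.1 Gaussian Tools

In Sections A.1–A.4 we use normalized norms on $\mathbb R^p$:
$$\langle x,y\rangle=\frac1p\sum_ix_iy_i,\qquad|x|_k=\Big(\frac1p\sum_i|x_i|^k\Big)^{1/k},\qquad|x|=|x|_2.$$
"Measure" means standard Gaussian measure. The matrix $W$ is $p\times p$ with independent $\mathcal N(0,1/p)$ entries. We use three classical facts.

- **(G1) Isoperimetry** [13, Ch. 5]. If a closed set has measure at least $1/2$, the points at $|\cdot|$-distance more than $\eta$ from it have measure at most $e^{-p\eta^2/2}$.
- **(G2) Gordon's inequality** [9]. Let $X_{ij},Y_{ij}$ be continuous Gaussian processes on a product of compact sets, with equal means. Suppose $\operatorname{Cov}(Y_{ij},Y_{kl})\ge\operatorname{Cov}(X_{ij},X_{kl})$, with equality when $i=k$. Then $\mathbb P(\min_i\max_jY_{ij}\le0)\le\mathbb P(\min_i\max_jX_{ij}\le0)$.
- **(G3) Talagrand's comparison** [13, §8.6]. Let $0\in I\subset\mathbb R^k$, $X_0=0$ and $\|X_\tau-X_{\tau'}\|_{\psi_2}\le\kappa\|\tau-\tau'\|$ on $I$. With probability at least $1-2e^{-\eta^2}$, we have $\sup_I|X_\tau|\le C\kappa(\mathbb E\sup_I\gamma^\top\tau+\eta\sup_I\|\tau\|)$, where $\gamma$ is standard Gaussian.

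**Definition A.1 (Profile).** Let $\mathcal K\subset[0,\infty)^2$ be compact. A nonempty compact set $A\subset\mathbb R^p$ has *profile* $\mathcal K$ if the closed set
$$\{\xi:\ (|x|,|\langle\xi,x\rangle|)\in\mathcal K\text{ for all }x\in A\}$$
has measure at least $1/2$.

If $\mathcal K\subset[0,1]\times[0,a]$, then (G1) gives
$$\sup_A|x|\le1,\qquad\mathbb E\sup_A|\langle\xi,x\rangle|\le a+C/\sqrt p. \tag{2}$$

**Lemma A.2 (One Gaussian Layer).** *Let $A$ have profile $\mathcal K$, let $\mathcal T$ be compact with measure at least $1/2$, and let $\zeta>0$. With probability at least $1-4e^{-p\zeta^2/2}$, every vector in $WA$ has the form*
$$r\gamma+e,\qquad\gamma\in\mathcal T,\quad(r,a)\in\mathcal K,\quad|e|\le a+2\zeta r.$$

*Proof.* The vectors of this form make up a compact set $\mathcal V$. Let $H$ be a nonempty compact set disjoint from $\mathcal V$. For $i=(x,h)\in A\times H$ and $|y|=1$, put
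$$Y_{iy}=\langle y,Wx-h\rangle+\gamma_0|x|/\sqrt p,\qquad X_{iy}=\langle y,|x|\gamma-h\rangle+\langle\xi,x\rangle,$$
where $\gamma_0\in\mathbb R$ and $\gamma,\xi\in\mathbb R^p$ are independent standard Gaussians. The means agree. The covariance of $Y$ minus that of $X$ is
$$p^{-1}\big(|x||x'|-\langle x,x'\rangle\big)\big(1-\langle y,y'\rangle\big)\ge0,$$
and it vanishes when $x=x'$. If $WA$ meets $H$ and $\gamma_0\le0$, then $\min\max Y\le0$. So (G2) gives
$$\mathbb P(WA\cap H\ne\emptyset)\le2\,\mathbb P\big(\exists(x,h)\in A\times H:\ \big||x|\gamma-h\big|\le|\langle\xi,x\rangle|\big).$$
The last event is impossible if $\gamma$ is within $\zeta$ of $\mathcal T$ and $\xi$ is within $\zeta$ of the set in Definition A.1, because it would force $h\in\mathcal V$. Apply (G1), then let $H$ increase to the complement of $\mathcal V$. ∎

**Typical Vectors.** Set $\varepsilon=\rho^{2/3}$ and $\zeta=\varepsilon^2$. We may assume that $p\zeta^2$ exceeds a large constant, since otherwise Theorem 3.4 is vacuous. For now we also assume that $\rho$ is below a small constant $\rho_0$. An event is *likely* if its probability is at least $1-Ce^{-cp\zeta^2}$.

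The set $\Xi=\{\xi:\ \big||\xi|-1\big|\le\zeta,\ |\xi|_{14}\le C\}$ has measure at least $3/4$. For $\xi\in\Xi$, put $\hat\xi=\xi/|\xi|$. Let $\mathcal T_\xi$ be the compact set of $\gamma\in\Xi$ such that
$$|\langle\hat\xi,\gamma\rangle|\le\zeta,\qquad\sup_{0\le r\le B}|\langle\hat\xi,\varphi(r\gamma)\rangle|\le\zeta,\qquad|\omega|\ge\tfrac12,\qquad|\omega\hat\xi|\ge\tfrac12.$$
Here $B=\max\{1,\sup|\varphi|\}$ and $\omega_i=\mathbf 1\{|\gamma_i|\ge1\}$.

The set $\mathcal T_\xi$ has measure at least $1/2$. Indeed, since $\varphi$ is odd, the supremum has expectation at most $\int_0^B\mathbb E|\langle\hat\xi,\gamma\varphi'(r\gamma)\rangle|\,dr\le B/\sqrt p$. The other conditions follow from Chebyshev's inequality, using $\mathbb E\omega_i>0.3$ and $|\hat\xi|_4\le C$.

Markov's inequality gives the following rule.

- **(M)** If it is likely, for independent $W$ and Gaussian $\xi$, that a property holds or $\xi\notin\Xi$, then it is likely over $W$ that the property holds for a set of $\xi$ of measure at least $1/2$.

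Finally, let $|\nu|=1$ and $\beta>0$, and let $w'$ be the component of $w$ orthogonal to $\nu$. Then
$$|r\nu+w|^2+|w'|^2/\beta\le(1+\beta)\big(r^2+|w|^2/\beta\big), \tag{3}$$
because the two sides differ by $(\sqrt\beta\,r-\langle\nu,w\rangle/\sqrt\beta)^2$.

### A.2 The Forward Pass

We choose a small constant $\mu$ and then a large constant $K$. Put $s_1=2B/\mu$. In Sections A.2 and A.3,
$$K\varepsilon\le s\le s_1,\qquad s(1-\mu^5s)\le s'\le s.$$
Define
$$\mathcal K_s=\Big\{(r,a)\in[0,B]\times[0,\infty):\ a-\mu^2\sqrt s\,r\le\mu s,\quad r^2+\frac{a^2}{\mu s}\le s\Big\}.$$
On $\mathcal K_s$ we have $r\le\sqrt s$ and $a\le2\mu s$.

**Lemma A.3 (Contraction of Activations).** *If $Z$ has profile $\mathcal K_s$, then it is likely that*
$$Z'=\{\sigma(h):\ z\in Z,\ |h-Wz|\le\rho|z|+\zeta\}$$
*has profile $\mathcal K_{s'}$.*

*Proof.* Since $\lambda\mathcal K_{s'}\subset\mathcal K_{s'}$, we may take $\lambda=1$. In this proof $c$ and $C$ do not depend on $\mu$ or $K$. Put $\iota=\rho\sqrt s+\zeta$. For large $K$ we have $\iota\le s^2/K\le\mu s$.

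For real $x,y$, at least a third of the segment from $x$ to $y$ lies outside $(-|x|/2,|x|/2)$. Hence
$$|\varphi(x)-\varphi(y)|^2\le\big(1-c\min\{x^2,1\}\big)|x-y|^2. \tag{4}$$

Fix $\xi\in\Xi$. By Lemma A.2, it is likely that every admissible $h$ equals $r\gamma+e$, with $\gamma\in\mathcal T_\xi$, $(r,a)\in\mathcal K_s$ and $|e|\le a+C\iota$. Write the component of $\varphi(r\gamma)$ orthogonal to $\xi$ as $\bar r\nu$, with $\bar r\ge0$, $|\nu|=1$ and $\nu\perp\xi$. By (4),
$$z':=\varphi(h)=\bar r\nu+Se+e_0,\qquad S_i^2\le1-cr^2\omega_i,\qquad|e_0|\le\zeta.$$
Inequality (4) with $y=0$, and the bound $|\varphi(x)-x|\le C|x|^3$, give
$$\bar r^2\le r^2-cr^4+C\zeta,\qquad\bar r\ge r-Cr^3-C\zeta.$$
Let $r'=|z'|$ and $a'=|\langle\hat\xi,z'\rangle|$. Changing the sign of $\hat\xi$ if necessary, assume $a'=\langle\hat\xi,z'\rangle$.

*The linear constraint.* Put $k=\mu^2\sqrt s\le\sqrt{2B}\,\mu^{3/2}$ and $\kappa=\sqrt{1-k^2}$, and let $y=\kappa\hat\xi-k\nu$, a unit vector. Since $r'\ge\langle\kappa\nu+k\hat\xi,z'\rangle$, we have
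$$a'-kr'\le\kappa\langle y,z'\rangle.$$
Also $|\omega y|\ge\frac12-2k\ge\frac14$, so $|Sy|\le1-cr^2$. Using $a\le\mu s+kr$, and then $kr\le\mu^2s$ with $\mu$ small,
$$\begin{aligned}\langle y,z'\rangle&\le(1-cr^2)a-kr+Ckr^3+C\iota\\&\le\mu s-r^2(c\mu s-Ckr)+C\iota\ \le\ \mu s+C\iota.\end{aligned}$$
As $\kappa\le1-k^2/2$, this gives
$$a'-kr'\le\mu s-\tfrac12\mu^5s^2+C\iota. \tag{5}$$

*The quadratic constraint.* Let $V=r'^2+a'^2/(\mu s)$. Apply (3) with $\beta=\mu s\le2B$ and $w=Se+e_0$:
$$V\le(1+\mu s)\Big(r^2+\frac{a^2}{\mu s}-cr^4\Big)+C\iota.$$
There are three cases.

- If $r^2\ge s/2$, then $V\le(1+\mu s)(s-cs^2/4)+C\iota\le s-cs^2/8+C\iota$.
- If $r^2<s/2$ and $s\le2B^2$, then $V\le(1+2\mu B^2)(s/2+4\mu s)+C\iota\le3s/4+C\iota$.
- If $s>2B^2$, then $r'^2\le B^2\le s/2$ and $a'\le a+C\iota$, so again $V\le3s/4+C\iota$.

Since $\mu^2s\le2B\mu\le1/4$, every case gives
$$V\le s-\mu^2s^2+C\iota. \tag{6}$$

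*Changing the scale.* Replacing $a'$ by $a''=|\langle\xi,z'\rangle|\le(1+\zeta)a'$ changes the left sides of (5) and (6) by at most $C\zeta$, because $a'\le C\mu s$. For $K$ large we obtain
$$a''-kr'\le\mu s-\tfrac14\mu^5s^2,\qquad r'^2+\frac{a''^2}{\mu s}\le s-\tfrac12\mu^2s^2.$$
In particular $r'\le\sqrt s$. Write $s'=(1-\delta)s$ with $0\le\delta\le\mu^5s$. For small $\mu$,
$$a''-\mu^2\sqrt{s'}\,r'\le\mu s-\tfrac14\mu^5s^2+\delta\mu^2s\le\mu s',\qquad r'^2+\frac{a''^2}{\mu s'}\le\frac{s-\mu^2s^2/2}{1-\delta}\le s'.$$
Thus $(r',a'')\in\mathcal K_{s'}$, and (M) completes the proof. ∎

### A.3 The Tangent Pass

From now on $\mu$ and $K$ are fixed, so $s\le C$. Note that $\rho\le s^{3/2}$ and $p^{-1/2}\le\zeta\le s^2$. Define
$$\mathcal L_s=\{(r,a)\in[0,\infty)^2:\ r^2+a^2/s\le1\}.$$
For a compact set $A$ of pairs $(z,u)$, define its *successor*
$$A'=\big\{(\sigma(h),\sigma'(h)v):\ (z,u)\in A,\ |h-Wz|\le\rho|z|+\zeta,\ |v-Wu|\le\rho|u|\big\}.$$

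**Lemma A.4 (Growth of Tangent Vectors).** *Suppose the projections $Z$ and $U$ of $A$ have profiles $\mathcal K_s$ and $R\mathcal L_s$. Then it is likely that the second projection of $A'$ has profile $\lambda(1+Cs)R\,\mathcal L_{s'}$.*

*Proof.* By scaling, take $R=\lambda=1$. The function $E=1-\varphi'$ satisfies $0\le E(x)\le\min\{1,Cx^2\}$ and $|E'(x)|\le C|x|$. The new tangent vector is $u'=v-E(h)v$, and $|u'|\le|v|$. It remains to control $\langle\xi,E(h)v\rangle$.

*Step 1: truncation.* Put $\hat h=h/\sqrt s$, $\hat z=z/\sqrt s$ and $T=s^{-1/6}$. Let $[x]$ denote $x$ with its coordinates clipped to $[-T,T]$. We have
$$|\hat h-W\hat z|+|v-Wu|\le3s^{3/2}. \tag{7}$$
Both $Z/\sqrt s$ and $U$ have profile $[0,1]\times[0,\sqrt s]$. Apply Lemma A.2 to each, with $\mathcal T=\Xi$. On a likely event $\Omega$ depending only on $W$, every $x\in\{W\hat z,Wu,\hat h,v\}$ splits as $x^1+x^2$, with $|x^1|_8\le C$ and $|x^2|\le C\sqrt s$. Coordinatewise,
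$$|[x_i]|\le|x_i^1|+\min\{|x_i^2|,T\},\qquad|x_i|\mathbf 1_{|x_i|>T}\le2|x_i^1|\mathbf 1_{|x_i^1|>T/2}+2|x_i^2|.$$
Therefore
$$|[x]|_8\le C+C(T^6s)^{1/8}\le C,\qquad\frac1p\sum_{|x_i|>T}x_i^2\le CT^{-6}+Cs\le Cs. \tag{8}$$

Set $F(x,y)=s^{-1}E(\sqrt s\,[x])\,[y]$ and $\psi=E(h)-E(\sqrt s\,[\hat h])$. Then
$$E(h)v=sF(\hat h,v)+\psi\,[v]+E(h)(v-[v]). \tag{9}$$
Since $|\psi_i|\le\min\{1,Cs\hat h_i^2\}\mathbf 1_{|\hat h_i|>T}$, (8) gives $|\psi|_k\le Cs^{2/k}$ for $k\ge1$. It follows that $|E(h)|_4\le Cs|[\hat h]|_8^2+|\psi|_4\le C\sqrt s$. For $\xi\in\Xi$, Hölder's inequality now bounds the last two terms of (9):
$$|\langle\xi,\psi[v]\rangle|\le T|\xi|_6|\psi|_{6/5}\le Cs^{3/2},\qquad|\langle\xi,E(h)(v-[v])\rangle|\le C\sqrt s\,|v-[v]|. \tag{10}$$

*Step 2: chaining.* The bounds on $E$ and $E'$ let us write, coordinatewise,
$$F(x,y)-F(x',y')=D_1(x-x')+D_2(y-y'), \tag{11}$$
where each entry of $D_j$ is bounded in absolute value by the corresponding entry of $C([x]^2+[x']^2+[y]^2+[y']^2)$. For vectors satisfying (8), this gives $|D_j|_4\le C$.

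Let $I$ consist of $0$ and the pairs $\tau=(\hat z,u)$ with $(z,u)\in A$. For Gaussian $\xi$ independent of $W$, define
$$X_\tau=\mathbf 1_\Omega\,\mathbf 1_{\xi\in\Xi}\,\langle\xi,F(W\tau_1,W\tau_2)\rangle.$$
Where both indicators equal one, (11) gives
$$X_\tau-X_{\tau'}=\sum_{j=1}^2|\tau_j-\tau_j'|\,\langle\xi,D_j\gamma_j\rangle,\qquad\gamma_j=\frac{W(\tau_j-\tau_j')}{|\tau_j-\tau_j'|},$$
omitting terms with $\tau_j=\tau_j'$. Each $\gamma_j$ is standard Gaussian, and $D_j$ depends only on $W$.

Let $\bar\gamma_j$ be the nearest point to $\gamma_j$ in $\{|x|_4\le2\}$, a set of measure at least $1/2$. By (G1), $|\gamma_j-\bar\gamma_j|\le\eta/\sqrt p$ outside probability $e^{-\eta^2/2}$. In that case
$$|\langle\xi,D_j(\gamma_j-\bar\gamma_j)\rangle|\le|\xi|_4|D_j|_4\,\eta/\sqrt p\le C\eta/\sqrt p.$$
Given $W\in\Omega$, the variable $\langle\xi,D_j\bar\gamma_j\rangle$ is centered Gaussian with standard deviation at most $|D_j|_4|\bar\gamma_j|_4/\sqrt p\le C/\sqrt p$. Hence $\|X_\tau-X_{\tau'}\|_{\psi_2}\le C\|\tau-\tau'\|/p$.

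By (2), the Gaussian width of $I$ is at most $Cp\sqrt s$, and its Euclidean radius is at most $\sqrt{2p}$. So (G3) with $\eta=\zeta\sqrt p$ makes $\sup_I|X_\tau|\le C\sqrt s$ likely. On this event and $\Omega$, for $\xi\in\Xi$, (7) and (11) give
$$s\,|\langle\xi,F(\hat h,v)\rangle|\le Cs\big(\sqrt s+s^{3/2}\big)\le Cs^{3/2}. \tag{12}$$

*Step 3: the profile.* Fix $\xi\in\Xi$, and apply Lemma A.2 to $U$ with $\mathcal L_s$ and $\mathcal T_\xi$. For $\gamma\in\mathcal T_\xi$, its normalized component $\nu$ orthogonal to $\xi$ satisfies $|\gamma-\nu|\le C\zeta$ and $|\nu|_{14}\le C$. So it is likely that every admissible $v$ has the form
$$v=r\nu+w,\qquad(r,a)\in\mathcal L_s,\qquad|w|\le a+Cs^{3/2}.$$
The component of $w$ orthogonal to $\nu$ is $w'=\langle\hat\xi,v\rangle\hat\xi+w^\perp$, where $w^\perp$ is orthogonal to $\nu$ and $\xi$. The vector $v-w^\perp$ is a combination of $\nu$ and $\hat\xi$ with bounded coefficients, so $|v-w^\perp|_{14}\le C$. Since $|v-[v]|$ is the distance from $v$ to $[-T,T]^p$,
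$$|v-[v]|\le|w^\perp|+CT^{-6}=|w^\perp|+Cs.$$
Combine this with (9), (10) and (12), and apply Cauchy–Schwarz:
$$|\langle\xi,u'\rangle|\le(1+\zeta)|\langle\hat\xi,v\rangle|+C\sqrt s\,|w^\perp|+Cs^{3/2}\le(1+Cs)|w'|+Cs^{3/2}.$$
By the triangle inequality in $\mathbb R^2$ and (3) with $\beta=s$,
$$\begin{aligned}\Big(|u'|^2+\frac{\langle\xi,u'\rangle^2}s\Big)^{1/2}&\le(1+Cs)\Big(|v|^2+\frac{|w'|^2}s\Big)^{1/2}+Cs\\&\le(1+Cs)\Big(r^2+\frac{|w|^2}s\Big)^{1/2}+Cs\ \le\ 1+Cs.\end{aligned}$$
Replacing $s$ by $s'$ on the left costs another factor $1+Cs$. Apply (M). ∎

### A.4 Proof of Theorem 3.4

By the Gaussian spectral norm bound [13, §7.3], each of the inequalities
$$\|W_0^{[1]}\|\le3\sqrt{p/d},\qquad\|W_0^{[m]}\|\le3\quad(m\ge2) \tag{13}$$
fails with probability at most $e^{-p/2}$. For $\rho>\rho_0$, multiplying the norms proves the theorem, since $4^M\le e^{C\rho^{2/3}M}$.

Now let $\rho\le\rho_0$, with $\rho_0$ small enough that $K\varepsilon\le s_1$. Put $A_1=\{|z|\le B\}\times\{|u|\le1\}$. Since $|\xi|\le2$ with probability at least $3/4$, its projections have profiles $\mathcal K_{s_1}$ and $2\mathcal L_{s_1}$. For $2\le m\le M-1$, let $A_m$ be the successor of $A_{m-1}$ under $W_0^{[m]}$, and set
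$$s_m=\max\{s_{m-1}-\mu^5s_{m-1}^2,\ K\varepsilon\}.$$

The set $A_{m-1}$ is compact and independent of $W_0^{[m]}$. Apply Lemmas A.3 and A.4 conditionally, one layer at a time. With probability at least $1-CMe^{-cp\zeta^2}$, the projections of every $A_m$ have profiles $\mathcal K_{s_m}$ and $R_m\mathcal L_{s_m}$, where
$$R_m=2\lambda^{m-1}\prod_{j<m}(1+Cs_j).$$
While $s_m>K\varepsilon$, we have $1/s_m\ge1/s_{m-1}+\mu^5$. Hence $s_m\le\max\{C/m,K\varepsilon\}$, and
$$\sum_{j<M}s_j\le C+C\log\min\{M,1/\varepsilon\}+C\varepsilon M.$$

Take any $\theta$ as in the theorem, any input and any unit input direction. Let $u^{[m]}$ be the derivative of $z^{[m]}$ in that direction, and assume $u^{[1]}\ne0$, since otherwise the derivative of $f_\theta$ vanishes. The inner biases satisfy $|b^{[m]}|\le\zeta$. By induction, $(z^{[m]},u^{[m]}/|u^{[1]}|)\in A_m$. Therefore
$$\operatorname{Lip}(f_\theta)\le\|W^{[M]}\|\,R_{M-1}\,\lambda\|W^{[1]}\|\le\Lambda_\rho.$$
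The statement about GD follows from (1). ∎

### A.5 Proof of Theorem 3.6

We return to Euclidean norms and abbreviate $W_m=W_0^{[m]}$. Fix $0<\varrho\le1$ and put $\delta=\varrho^{2/3}/20$.

**Lemma A.5 (A Growth Recursion).** *Let $|a_m|\le r_m$, $r_1>0$, $|a_1|\le\varrho r_1/4$ and $\chi_m\in[1-\delta,2]$. Suppose that for $m\ge2$,*
$$a_m\ge\chi_ma_{m-1}+\varrho r_{m-1},\qquad r_m^2\ge(1-\delta)^2(a_{m-1}^2+r_{m-1}^2).$$
*Then $a_m\ge c\,r_1\varrho^{4/3}\exp(c\varrho^{2/3}m)$ for $m\ge2$.*

*Proof.* Normalize $r_1=1$. Then $a_2\ge\varrho/2$ and $r_2\ge1/2$, and all later $a_m$ are positive. For $m\ge3$, put $t=a_{m-1}/r_{m-1}$. One of $\varrho/t$ and $t^2$ is at least $\varrho^{2/3}$, so
$$\frac{a_mr_m^2}{a_{m-1}r_{m-1}^2}\ge(1-\delta)^3(1+\varrho/t)(1+t^2)\ge1+\tfrac12\varrho^{2/3}.$$
Thus $r_m^3\ge a_mr_m^2\ge\frac\varrho8(1+\frac12\varrho^{2/3})^{m-2}$ for $m\ge2$. Finally, $a_m\ge\varrho r_{m-1}$ for $m\ge3$. ∎

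*Backward directions.* Let $q_{M-1}=W_M^\top/\|W_M\|$. Define unit vectors $q_m$ and scalars $\chi_m>0$ by $W_m^\top q_m=\chi_mq_{m-1}$ for $m=M-1,\dots,2$. Condition on $W_M$ and all the $q_m,\chi_m$. The matrices $\widetilde W_m=(I-q_mq_m^\top)W_m$ are then independent projected Gaussian matrices.

Let $u_1=W_1e_1$. Suppose each $u_m\ne0$ is a function of the conditioning variables and of $W_1,\widetilde W_2,\dots,\widetilde W_m$. With $a_m=q_m^\top u_m$ and $r_m=\|u_m\|$,
$$W_mu_{m-1}=\chi_ma_{m-1}q_m+\widetilde\chi_mr_{m-1}\nu_m. \tag{14}$$
Here $(q_m,\nu_m)$ is a uniformly distributed orthonormal pair. The variables $p\chi_m^2$ and $p\widetilde\chi_m^2$ are chi-squared with $p$ and $p-1$ degrees of freedom. So, with probability at least $1-CMe^{-cp\varrho^2}$,
$$\chi_m,\widetilde\chi_m\in[1-\tfrac\delta2,2]\ \text{ for all } m,\qquad|a_1|\le\frac{\varrho r_1}4,\qquad r_1\ge\frac12\sqrt{\frac pd},\qquad\|W_M\|\ge\frac12. \tag{15}$$

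Take $\varrho=\rho/4$ and $u_m=W_mu_{m-1}+\varrho r_{m-1}q_m$. By (14),
$$a_m=\chi_ma_{m-1}+\varrho r_{m-1},\qquad r_m^2=a_m^2+\widetilde\chi_m^2r_{m-1}^2.$$
On (15) we have $a_m\ge(1-\delta)|a_{m-1}|$ for all $m\ge2$, so Lemma A.5 applies. It gives
$$W_Mu_{M-1}=\|W_M\|\,a_{M-1}\ge c\sqrt{p/d}\;\varrho^{4/3}\exp(c\varrho^{2/3}M). \tag{16}$$

*Realization by GD.* Let all samples equal $(\tau e_1,1)$, where $\tau>0$. Take $g_t=2^{-t}$ and $C_{W^{[m]}}=N\rho/2$, so that the budget is $\rho$. All LRs not specified below are zero.

At epoch 1, update each inner bias by a step of norm $\tau\lambda^{m-1}\varrho r_{m-1}$. Conditions 3.3 permit this once $\tau$ is small enough; when they do not, make no update. As $\tau\to0$, the preactivations at the sample tend to zero and the residual tends to $-1$. So the direction of the negative gradient in $b^{[m]}$ tends to $q_m$. Since $\sigma(0)=0$ and $\sigma'(0)=\lambda$, induction shows that after this epoch $h^{[m]}/\tau\to\lambda^{m-1}u_m$ for $m\le M-1$.

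At epoch 2, update each inner weight matrix with the largest permitted LR. As the samples coincide, the step has norm exactly $2C_{W^{[m]}}g_2/N=\varrho$. For small $\tau$ it is a positive multiple of $(\nabla_{h^{[m]}}f)(z^{[m-1]})^\top$, so it tends to $\varrho\,q_mu_{m-1}^\top/r_{m-1}$. The limiting matrix maps $u_{m-1}$ to $u_m$. Hence, almost surely,
$$\partial_1f_{\theta_2}(\tau e_1)\longrightarrow\lambda^{M-1}W_Mu_{M-1}.$$
Choose a deterministic $\tau$ so small that the derivative is at least half this limit on (15), outside an event of probability $e^{-p}$. Then (16) proves the theorem. ∎

### A.6 Proofs of Corollaries 3.7 and 3.8

*Corollary 3.7.* Put $\rho=(\beta\log L_0/M)^{3/2}$ for a constant $\beta>0$. If $C_0$ is large in terms of $\beta$, then $M^{-3/2}\le\rho\le1$. Hence $p\rho^2\ge p\rho^{8/3}\ge M$, and the bias condition holds.

For small $\beta$ and large $C_0$, Theorem 3.4 gives the upper bound $CM^CL_0^{1/2}\sqrt{p/d}\le L$. For large $\beta$ and large $C_0$, Theorem 3.6 gives the lower bound $cM^{-2}L_0^2\sqrt{p/d}>L$. ∎

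*Corollary 3.8.* On the event of Theorem 3.4, the loss of every iterate is $(1+\Lambda_\rho)$-Lipschitz in $(x,y)$. So the gap is at most $(1+\Lambda_\rho)\mathcal W_1$, where $\mathcal W_1$ is the Wasserstein distance between the data law and the empirical measure. Since $d+1\ge3$, [14, Theorem 1] gives $\mathbb E\mathcal W_1\le C_d\Delta N^{-1/(d+1)}$. Changing one sample changes $\mathcal W_1$ by at most $\Delta/N$, so McDiarmid's inequality completes the proof. ∎

### A.7 Proof of Theorem 3.9

*(a)* Put $H=M-2$. Fix an iterate and two inputs, and let $u_m$ be the difference of their activations at layer $m$. We may assume all $u_m\ne0$. Write $\hat u_m=u_m/\|u_m\|$. Monotonicity gives $\|u_m\|^2\le\operatorname{Lip}(\sigma)\,u_m^\top W_t^{[m]}u_{m-1}$, so by (1),
$$\|u_m\|/\|u_{m-1}\|\le\operatorname{Lip}(\sigma)\big(\hat u_m^\top W_m\hat u_{m-1}+\rho\big).$$
By the AM–GM inequality,
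$$\frac{\|u_{M-1}\|}{\|u_1\|}\le\operatorname{Lip}(\sigma)^H\Big(\frac JH+\rho\Big)^H,\qquad J=\sup_{\|x_m\|=1}\ \sum_{m=2}^{M-1}x_m^\top W_mx_{m-1}.$$

For unit vectors, $\|xy^\top-x'y'^\top\|_F^2\le\|x-x'\|^2+\|y-y'\|^2$. So the Sudakov–Fernique inequality [13, §7.2], with independent standard Gaussian vectors $\gamma_m,\xi_m$, yields
$$\mathbb EJ\le p^{-1/2}\,\mathbb E\sup_{\|x_m\|=1}\sum_{m=2}^{M-1}\big(\gamma_m^\top x_m+\xi_m^\top x_{m-1}\big)\le2+\sqrt2\,(H-1).$$
As a function of the standardized weights, $J$ is $\sqrt{H/p}$-Lipschitz. By Gaussian concentration, outside probability $e^{-\eta^2}$,
$$J/H\le\sqrt2+\eta\sqrt{2/(pH)}+(2-\sqrt2)/H.$$
The last term contributes a factor of at most $e^{\sqrt2-1}<2$ to the $H$-th power. Bound the first and last layers by (13) and (1).

*(b)* Use the notation of Section A.5, with a different recursion. For a small constant $\beta>0$, put $v=W_mu_{m-1}$ and $u_m=D_mv$. The vector $D_m$ equals $1-\beta$ where $q_{m,i}v_i<0$, and $1$ elsewhere.

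The pair $(q_m,\nu_m)$ is distributed as two orthonormalized Gaussian vectors. So there is an absolute $c_1>0$ such that, outside probability $Ce^{-cp}$, at least $c_1p$ indices satisfy $1\le\sqrt p\,q_{m,i}\le2$ and $\sqrt p\,\nu_{m,i}\le-10$.

Take $\varrho=c_1\beta$, with $\beta$ small enough that $\beta\le\delta/2=(c_1\beta)^{2/3}/40$. On (15), equation (14) gives $q_{m,i}v_i\le-r_{m-1}/p$ at each of these indices. Consequently
$$a_m\ge\chi_ma_{m-1}+\varrho r_{m-1},\qquad r_m^2\ge(1-\beta)^2\|v\|^2\ge(1-\delta)^2(a_{m-1}^2+r_{m-1}^2).$$
Lemma A.5 now gives (16) with a constant $\varrho$.

Since $\varphi$ is bounded and $\varphi'$ is continuous, $\varphi'$ takes every value in $(0,1]$. Choose the biases so that, at input $0$, we have $h^{[1]}=0$ and $\varphi'(h^{[m]})=D_m$ in every inner layer. Then
$$\partial_1f_{\theta_0}(0)=\lambda^{M-1}W_Mu_{M-1}\ge c\lambda^{M-1}\sqrt{p/d}\;e^{cM}.\qquad∎$$
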